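\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\W}{\mathsf W}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[Learning convolution operators from outputs alone]{Learning convolution operators from outputs alone:\\ minimax rates on compact Abelian groups}
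\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a convolution operator on a compact Abelian group can be learned when $n$ noisy outputs are observed and the random inputs are hidden. For kernels in a Sobolev ball of order $s>0$ on the $d$-dimensional torus, we prove that the minimax $L^2$ error, modulo translations, is of order
\[
\Big(\frac{\log\log n}{\log n}\Big)^{\gamma},\qquad \gamma=\frac{1}{1-(1-1/s)_+^{d}}.
\]
The lower bound holds for every bounded stationary input. A polynomial-time estimator attains it whenever the input is non-degenerate. In particular, this is the nonparametric rate for multi-reference alignment and for curves observed with unknown shifts. On a general group, we bound the error from both sides in terms of zero-sum sequences in the dual group. Finally, we show that for impulse inputs, polynomially many unlabelled outputs make the supervised rate almost parametric in the number of labelled pairs.
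\end{abstract}

\maketitle

\section{Introduction}

Supervised learning infers a map from examples of its inputs and outputs. In operator learning both are functions, and a basic case is the convolution $x\mapsto x*w$ with an unknown kernel $w$. In many experiments, however, only half of each example is recorded. A microscope images point sources whose positions are unknown, and a seismometer records the response of a medium to excitations that nobody has measured. The operator must then be learned from its outputs and from statistical information about its inputs.

In this paper we consider the model
\begin{equation}\label{eq:model}
Y_i=X_i*w+\sigma\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
on a compact Abelian group $G$, where $w$ belongs to a translation invariant Hilbert space. Magnani, De Vito, Hennig and Rosasco \cite{MDHR} analyze this model when the pairs $(X_i,Y_i)$ are observed. They obtain polynomial rates, which depend on the smoothness of the kernel and on the localization of the inputs. They also point to blind deconvolution as a closely related problem whose learning approaches lack theory. We determine the optimal rates when only $Y_1,\dots,Y_n$ are observed and nothing but smoothness is assumed of $w$. We first review what is known.

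\subsection{Related work}
Model \eqref{eq:model} has been studied under several names.\\
\textbf{Operator learning.} Besides \cite{MDHR}, minimax rates are available for kernels in more general operators \cite{ZWL} and for linear operators between Sobolev spaces \cite{CS}. These results use the inputs. In \cite{MDHR,ZWL} the rates are governed by the spectrum of a covariance operator. Without the inputs, covariances say nothing about the phases of the Fourier coefficients of $w$.\\
\textbf{Blind deconvolution.} It is classical that higher moments of the output reveal these phases if the input is not Gaussian \cite{Don,LR}. Finite sample guarantees for sparse inputs on a finite cyclic group are given in \cite{QLZ,SC}. They require an invertible operator and depend on its condition number, so they do not apply to a ball of smooth kernels on an infinite group.\\
\textbf{Multi-reference alignment.} If $X_i$ is a Dirac mass at a random point, then $Y_i$ is a noisy translate of $w$. In fixed dimension, the sample complexity at high noise is determined by the number of moments needed to identify the signal \cite{BNR,BBK}. Three moments suffice for generic signals \cite{PWB}. In the worst case, the number grows with the bandwidth \cite{BNR}. The rates in \cite{BNR} concern a fixed bandwidth, with the nonzero Fourier coefficients bounded from below. Those in \cite{DFZ} allow a growing bandwidth, with all coefficients in the band bounded from below. Our comparison of Gaussian mixtures through their moments follows \cite{BNR}, which is the closest work to ours.\\
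\textbf{Shifted curves.} The nonparametric version of the last model is known as the shape invariant model. Polynomial rates hold if the shifts have a known density whose Fourier coefficients decay polynomially and do not vanish \cite{BiG}. For an unknown density on the circle, and a signal with nonzero first Fourier coefficient, \cite{BoG} gives logarithmic upper and lower bounds with different exponents. To our knowledge, the minimax rate over a Sobolev ball was not known even on the circle.\\
\textbf{Invariants and zero-sum sequences.} The autocorrelations of all orders determine a function up to translation \cite{AK}. The degree needed for exact identification in finite dimension is a question about zero-sum sequences, see \cite{Dom,Weh}. We need an approximate counterpart in infinite dimension, namely a bound on the distance between two smooth functions whose autocorrelations agree up to a given order.

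\subsection{Contribution}
Our main result is the minimax rate for Sobolev kernels on the torus $\T^d$, for every $d\ge1$ and every smoothness $s>0$. The upper and lower bounds match up to constants, including their dependence on a large noise level $\sigma$. The rate is a power of $\log\log n/\log n$, with exponent
\begin{equation}\label{eq:gamma}
\gamma=\gamma(s,d)=\frac1{1-(1-1/s)_+^d}.
\end{equation}
Thus $\gamma=\max\{s,1\}$ on the circle, and $\gamma=1$ in every dimension when $s\le1$. The rate is the same for all bounded stationary inputs that satisfy a non-degeneracy condition.

The exponent comes from a deterministic theorem: two functions in the Sobolev ball whose autocorrelations agree up to order $m$ differ, after a translation, by at most $Cm^{-\gamma}$, and this is sharp. The proof combines the geometry of numbers with a spectral estimate on the dual group.

We also give bounds on an arbitrary compact metrizable Abelian group. They show that the algebraic structure of the group affects the rate, so that two problems with the same supervised rate can have very different blind rates. Finally, we show that the slow rate is caused by very few parameters. For impulse inputs, outputs alone determine all the others, and $p$ labelled pairs then give an error close to $p^{-1/2}$ instead of $p^{-s/(2s+d)}$.

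\subsection*{Plan of the paper}
Section 2 collects facts on characters and zero-sum sequences. Section 3 describes the model and the estimator. Section 4 states the main results and explains the exponent. Section 5 treats unknown shifts and labelled pairs, and Section 6 concludes. The proofs are in the appendix.

\subsection*{Notation}
We write $|\xi|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis of $\R^d$, $x_+=\max\{x,0\}$, and $\sgn y=y/|y|$ for a complex $y\neq0$, with $\sgn0=1$. The total variation distance is $\TV$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the model, and never on $n$ or, unless stated, on $\sigma$. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Background on harmonic analysis and zero-sum sequences}

We refer to \cite{Rud} for harmonic analysis and to \cite{TV} for additive combinatorics.

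Let $G$ be a compact metrizable Abelian group with Haar probability measure $dt$. Its dual $\wh G$ is countable. We write both groups additively and denote the characters by $t\mapsto\scal\xi t$. The Fourier coefficients of $w\in L^2=L^2(G)$ are $\wh w(\xi)=\int w(t)\overline{\scal\xi t}\,dt$. With $T_tw=w(\cdot-t)$, we have
\[
\wh{T_tw}(\xi)=\overline{\scal\xi t}\,\wh w(\xi),\qquad \wh{x*w}=\wh x\,\wh w .
\]
All signals are real, so that $\wh w(-\xi)=\overline{\wh w(\xi)}$.

For a finite sequence $\bx=(\xi_1,\dots,\xi_\ell)$ in $\wh G$, with repetitions allowed, and a function $f$ defined on its terms, we set
\[
f[\bx]=f(\xi_1)\cdots f(\xi_\ell).
\]
The sequence is \emph{zero-sum} if $\xi_1+\dots+\xi_\ell=0$. It is \emph{minimal} if, in addition, it is nonempty and has no nonempty proper zero-sum subsequence. Every zero-sum sequence splits into minimal ones. The numbers $\wh w[\bx]$, for $\bx$ zero-sum of length $\ell$, are the Fourier coefficients of the autocorrelation of $w$ of order $\ell$. They do not change when $w$ is translated. For $m\geq2$, we call $w$ and $w'$ \emph{$m$-equivalent} if $\wh w[\bx]=\wh{w'}[\bx]$ for all zero-sum sequences of length at most $m$.

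Let $S\subset\wh G$ be symmetric, that is, $S=-S$. A \emph{phase} on $S$ is a function $z$ with $|z|=1$ and $z(-\xi)=\overline{z(\xi)}$. It is \emph{$m$-consistent} if $z[\bx]=1$ for all zero-sum sequences in $S$ of length at most $m$. This is a variant of the notion of Freiman homomorphism. The sequences $(\xi,-\xi)$ show that $w$ and $w'$ are $m$-equivalent exactly when $\wh{w'}=z\wh w$ for an $m$-consistent phase $z$ on the support of $\wh w$. A phase that is $m$-consistent for every $m$ defines a character of the subgroup generated by $S$, and hence has the form $z(\xi)=\scal\xi t$ for some $t\in G$.

A set $\{\eta_1,\dots,\eta_r\}$ is \emph{dissociated} if no nontrivial combination of its elements with coefficients in $\{0,\pm1\}$ vanishes. If it is a maximal dissociated subset of $S$, then every $\xi\in S$ can be written as
\begin{equation}\label{eq:diss}
\xi=\sum_{j=1}^r c_j(\xi)\eta_j,\qquad c(\xi)\in\{0,\pm1\}^r .
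\end{equation}

\section{Learning convolution operators from outputs}

We now specify the data, the class of kernels and the estimator.

\subsection{Statistical model}
We observe $Y_1,\dots,Y_n$ given by \eqref{eq:model}. The inputs $X_i$ are independent copies of a random real function or finite measure $X$. The $\epsilon_i$ are real Gaussian white noises, independent of each other and of the inputs. Equivalently, we observe
\[
\wh Y_i(\xi)=\wh X_i(\xi)\wh w(\xi)+\sigma\wh\epsilon_i(\xi),\qquad \E\big[\wh\epsilon_i(\xi)\wh\epsilon_i(\eta)\big]=\mathbf 1_{\{\xi+\eta=0\}}.
\]
We take $\sigma\ge1$. Any fixed positive noise level is reduced to this case by rescaling $X$.

Smoothness is measured by a \emph{weight}, that is, an even function $\omega:\wh G\to[1,\infty)$ with $\omega(0)=1$ and finite sublevel sets. We consider the following conditions on the input.
\begin{enumerate}[i)]
\item \emph{Boundedness.} Almost surely, $|\wh X(\xi)|\le D_X$ for all $\xi$. This follows from the assumption $\nor X_1\le D_X$ of \cite{MDHR}.
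\item \emph{Stationarity.} $T_tX$ has the same law as $X$ for every $t\in G$.
\item \emph{Non-degeneracy.} There are $c_X>0$ and $b\ge0$ such that, for every minimal zero-sum sequence $\bx=(\xi_1,\dots,\xi_\ell)$,
\[
\big|\E\wh X[\bx]\big|\ge \prod_{i=1}^\ell c_X\,\omega(\xi_i)^{-b}.
\]
\end{enumerate}
Conditions i) and ii) are assumed throughout. Condition iii) is used only for upper bounds. The law of $X$ is regarded as known, but see Remark \ref{rmk:law}.

\begin{exa}[Space localization]\label{ex:pulses}
Let $X=\sum_{j}A_jT_{\tau_j}\psi$, where $\psi$ is a fixed pulse and the positions $\tau_j$ are independent and uniform on $G$. The amplitudes $A_j\ge0$ are independent of the positions. Their number and joint law are arbitrary, provided that $\sum_jA_j$ is bounded and is not almost surely zero. Let $\bx$ be a minimal zero-sum sequence of length $\ell$. When we expand $\wh X[\bx]$ and average over the positions, only the terms that involve a single pulse survive. Hence
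\[
\E\wh X[\bx]=\wh\psi[\bx]\ \E\sum_jA_j^\ell,\qquad \E\sum_jA_j^\ell\ge\big(\E\max_jA_j\big)^\ell ,
\]
and iii) holds as soon as $|\wh\psi|\ge c\,\omega^{-b}$. This covers the Dirac mass on any group. With Sobolev weights, it also covers the box pulses of \cite{MDHR} on the circle, for almost every width.
\end{exa}

\begin{exa}[Frequency localization]\label{ex:freq}
On the circle, let $X(t)=\cos(2\pi(kt+\tau))$, with a random integer $k\ge1$ and an independent uniform $\tau$. Then iii) fails. The law of the output depends on $w$ only through $|\wh w|$, so the kernel cannot be identified.
\end{exa}

\subsection{Translation invariant Hilbert spaces}
The kernel is assumed to belong to
\[
\BB=\Big\{w\in L^2:\ \sum_{\xi\in\wh G}\omega(\xi)^2|\wh w(\xi)|^2\le1\Big\}.
\]
This is the unit ball of the hypothesis space of \cite{MDHR}, with $\wh K=\omega^{-2}$ in the notation used there.

\begin{exa}[Sobolev kernels]\label{ex:sob}
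Let $G=\T^d=(\R/\Z)^d$, $\wh G=\Z^d$ and $\omega(\xi)=\max\{1,|\xi|\}^s$ with $s>0$.
\end{exa}

\begin{exa}[Analytic kernels]\label{ex:an}
Let $G=\T^d$ and $\omega(\xi)=B^{|\xi|}$ with $B>1$.
\end{exa}

\begin{exa}[Cantor group]\label{ex:cantor}
Let $G=(\Z/2\Z)^{\N}$, whose dual consists of the finitely supported binary sequences. Let $\omega(\xi)=2^{sj}$, where $j\geq1$ is the position of the last nonzero entry of $\xi\neq0$.
\end{exa}

By stationarity, $w$ and $T_tw$ produce the same distribution of data. We therefore use the distance and the minimax risk
\[
\rho(w,w')=\min_{t\in G}\nor{w'-T_tw}_2,\qquad \RR_n=\inf_{\tilde w}\sup_{w\in\BB}\E\,\rho(\tilde w,w),
\]
where the infimum is over all, possibly randomized, estimators based on $Y_1,\dots,Y_n$. The $L^2$ norm of a kernel equals the norm of its convolution operator from $L^1$ to $L^2$, see \cite{MDHR}. Thus $\rho$ is also an operator norm error.

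For $M\ge1$ we set
\[
\Omega_M=\{\xi:\omega(\xi)\le M\},\qquad q(M)=|\Omega_M|,
\]
and we let $r(M)$ be the largest size of a dissociated subset of $\Omega_M$.

\subsection{A moment estimator}\label{sec:est}
Fix an order $m\ge2$ and a cutoff $M\ge2$. For a minimal zero-sum sequence $\bx$ in $\Omega_M$ of length $\ell\le m$, set
\[
\mu_n(\bx)=\frac1{\E\wh X[\bx]}\Big(\frac1n\sum_{i=1}^n\wh Y_i[\bx]-\sigma^2\mathbf 1_{\{\ell=2\}}\Big).
\]
For any other zero-sum sequence in $\Omega_M$ of length at most $m$, fix a splitting into minimal ones and let $\mu_n(\bx)$ be the corresponding product. The estimator has two steps.
\begin{enumerate}[1.]
\item \emph{Amplitudes.} Set $a(\xi)=|\mu_n(\xi,-\xi)|^{1/2}$ and
\[
S_n=\{\xi\in\Omega_M:\ a(\xi)\ge a_0\},\qquad a_0=\frac1{M\sqrt{q(M)}} .
\]
\item \emph{Phases.} Choose a phase $\phi$ on $S_n$ such that
\begin{equation}\label{eq:fit}
\big|\phi[\bx]-\sgn\mu_n(\bx)\big|\le\theta:=\frac{m^{-4r(M)-4}}{2M}
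\end{equation}
for all zero-sum sequences in $S_n$ of length at most $m$.
\end{enumerate}
We define $w_n$ by $\wh w_n=a\phi$ on $S_n$ and $\wh w_n=0$ elsewhere. If no $\phi$ is found, or if the result has $L^2$ norm larger than $2$, we set $w_n=0$.

\begin{rmk}\label{rmk:law}
The estimator uses the moments of $X$ of order larger than two only through their arguments. In Example \ref{ex:pulses}, it is enough to know $\psi$, $\E\sum_j A_j$ and $\E\sum_j A_j^2$.
\end{rmk}

\section{Theoretical analysis of the learning error}

The analysis rests on the diameter of the set of kernels that $m$ moments cannot tell apart,
\[
\Delta(m)=\sup\{\rho(w,w'):\ w,w'\in\BB\text{ are $m$-equivalent}\}.
\]
This quantity has an arithmetic counterpart. A zero-sum sequence $\bx=(\xi_1,\dots,\xi_\ell)$ is an \emph{obstruction of order $m$} if some $m$-consistent phase $z$ on $\{\pm\xi_1,\dots,\pm\xi_\ell\}$ has $z[\bx]\ne1$. In other words, $\bx$ is a relation between frequencies that does not follow from their relations of length at most $m$. We set
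\[
\W(m)=\inf\Big\{\sum_{i=1}^\ell\omega(\xi_i):\ \bx\text{ is an obstruction of order }m\Big\}.
\]

\subsection{Main results}
For $n\ge16$, the number of moments that the data can resolve is of the order of
\[
m_n=\max\Big\{1,\frac{\log n}{\log(\sigma\log n)}\Big\}.
\]

\begin{thm}\label{thm:main}
Let $\BB$ be the Sobolev ball of order $s>0$ on $\T^d$, and let $\gamma$ be given by \eqref{eq:gamma}. Then
\begin{equation}\label{eq:delta}
\Delta(m)\asymp m^{-\gamma},\qquad m\ge2 .
\end{equation}
For every bounded stationary input, all $n\ge16$ and all $\sigma\ge1$,
\[
\RR_n\ge c\,m_n^{-\gamma}.
\]
If the input is also non-degenerate, then
\[
\RR_n\le C\,m_n^{-\gamma},
\]
and this bound is attained by an estimator that uses a number of arithmetic operations polynomial in $n$. The constants depend only on $s,d,D_X,c_X$ and $b$.
\end{thm}

Equivalently, the number $n$ of outputs needed for a small error $\varepsilon$ satisfies $\log n\asymp\varepsilon^{-1/\gamma}\log(\sigma/\varepsilon)$. The next result holds on every group.

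\begin{thm}\label{thm:general}
Let $G$ be a compact metrizable Abelian group, let $\omega$ be a weight, and let $m\ge2$.
\begin{enumerate}[(a)]
\item If $\W=\W(m)$ is finite, then, with an absolute constant $C$,
\[
\frac1{2\W}\le\Delta(m)\le C\,\frac{(1+r(\W))\log\W}{\W}.
\]
\item There is $m_0=m_0(D_X)$ such that, if $m\ge m_0$, $0<\lambda\le1$ and $\log(2n)\le\frac m8\log(\sigma m/\lambda)$, then
\[
\RR_n\ge\lambda\Delta(m)/4 .
\]
\item Assume iii). There is $C=C(D_X,c_X,b)$ such that, if $M\ge2$, $m>r(M)$ and
\begin{equation}\label{eq:n}
\log n\ge Cm\log\big(\sigma mMq(M)\big),
\end{equation}
then $\sup_{w\in\BB}\E\,\rho(w_n,w)\le\Delta(m)+11/M$.
\end{enumerate}
\end{thm}

The two sides of (a) differ by logarithmic factors in all our examples. The proof of \eqref{eq:delta} removes this gap for Sobolev weights.

\subsection{A priori assumptions and the structure of the group}
By Theorem \ref{thm:general}(a), hard kernels correspond to long relations of small weight. On the circle, the sequence $(1,\dots,1,-m)$ is an obstruction of order $m$ with weight $m+m^s$. This gives the exponent $\max\{s,1\}$.

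In higher dimension, such relations can be chained through the coordinates. For $s=d=2$, take
\[
h^3\cdot(1,0)+h^2\cdot(-h,1)+1\cdot(0,-h^2)=0 .
\]
Every relation between these three frequencies is a multiple of this one. Its length is about $h^3$ and its weight is about $h^4$, which gives the exponent $4/3$. In general, one balances the weights of $d$ links. The logarithms of their sizes then form a geometric progression of ratio $s/(s-1)$, and this leads to \eqref{eq:gamma}. The main work is to show that no set of frequencies, however large, does better than these $d+1$.

Other weights and other groups give different rates.

\begin{cor}\label{cor:ex}
Assume iii) and fix $\sigma$. As $n\to\infty$,
\[
\log(1/\RR_n)\asymp(\log n)^{1/(d+1)}\ \text{ in Example \ref{ex:an}},\qquad
\log(1/\RR_n)\asymp(\log n)^{1/2}\ \text{ in Example \ref{ex:cantor}} .
\]
\end{cor}

On the circle and on the Cantor group, the $j$-th smallest Sobolev weight is of order $j^s$. With Dirac inputs, the two supervised problems are therefore Gaussian sequence models with the same rate. Their blind rates are a power of $\log\log n/\log n$ and $\exp(-\Theta(\sqrt{\log n}))$, respectively. Hence no condition on the decay of eigenvalues alone can describe blind learning.

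\subsection{Discussion}
Input localization plays a different role here than in \cite{MDHR}. There it changes the exponent, and inputs localized in frequency give the better bound for prediction. Here the frequency localized inputs of Example \ref{ex:freq} do not identify the kernel, while all the space localized inputs of Example \ref{ex:pulses} give the same rate. No bounded stationary input gives a faster one.

The slow rate is not caused by the infinite energy of white noise. The kernels in the lower bound of Theorem \ref{thm:main} have only $2d+2$ frequencies, so the bound persists if the noise is projected onto them. The theorem also shows that smoothness cannot replace the assumptions on the Fourier coefficients that lead to polynomial rates in \cite{BNR,DFZ,QLZ,SC}.

\section{Applications}

\subsection{Signals observed with unknown shifts}
Consider the model $Y_i=T_{\tau_i}w+\sigma\epsilon_i$, where $\tau_1,\dots,\tau_n\in\T^d$ are arbitrary and unknown.

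\begin{cor}
Over the Sobolev ball of order $s$, for $n\geq16$ and $\sigma\geq1$,
\[
\inf_{\tilde w}\ \sup_{w\in\BB}\ \sup_{\tau_1,\dots,\tau_n}\E\,\rho(\tilde w,w)\asymp m_n^{-\gamma}.
\]
The same holds for independent shifts with a common unknown law, and for independent uniform shifts.
\end{cor}

Indeed, uniform shifts correspond to the input $X=\delta_\tau$ of Example \ref{ex:pulses}, which gives the lower bounds. Translating each $Y_i$ by an independent uniform point reduces the other cases to this one, which gives the upper bounds.

\subsection{Learning with few labelled pairs}
Let again $X=\delta_\tau$, with $\tau$ uniform on $\T^d$. Suppose that we observe $p$ pairs $(X,Y)$ in addition to the $n$ outputs, and let $\RR_{n,p}$ be the minimax risk over the Sobolev ball. The labelled pairs amount to observing $w$ in white noise of level $\sigma/\sqrt p$. On their own, they give the classical $L^2$ rate $p^{-s/(2s+d)}$ \cite{Tsy}.

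\begin{thm}\label{thm:semi}
Fix $\sigma$, and let $n\ge16$ and $p\ge3$. Then $\RR_{n,p}\ge c\min\{p^{-1/2},m_n^{-\gamma}\}$. For every even $m$ with $2\le m\le2\log p$ and $n\ge p^{Cm}$,
\[
\RR_{n,p}\le C\sqrt{m\log p}\ \ p^{-\frac12+\frac d{sm}} .
\]
In particular, $\RR_{n,p}\le Cp^{-1/2}\log p$ if $\log n\ge C\log^2p$. These upper bounds also hold with $\rho$ replaced by the $L^2$ distance.
\end{thm}

Thus polynomially many unlabelled outputs bring the exponent of $p$ arbitrarily close to $1/2$, whatever the smoothness and the dimension. For $\log n\ge C\log^2p$, Theorems \ref{thm:main} and \ref{thm:semi} determine $\RR_{n,p}$ up to a factor $\log p$.

\section{Conclusion}
We have determined the minimax rate for learning a Sobolev convolution kernel from outputs alone, and related the rate on a general compact Abelian group to zero-sum sequences in its dual.

Some cases remain open. The bounds in Theorem \ref{thm:general}(a) do not match up to constants. Our lower bound uses bounded inputs and a noise level bounded away from zero, and it does not cover Poisson inputs or the limit $\sigma\to0$. It would also be interesting to find the exponent for non-Abelian groups such as $SO(3)$.

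\appendix

\section{Proofs}

\subsection{Functional tools}
The first lemma approximates a locally consistent phase by a character. Let $\Gamma$ be a subgroup of $\wh G$, let $S\subset\wh G$ be finite and symmetric, and let $\kappa:S\to(0,\infty)$ be even. The \emph{cost} of a sequence in $S$ is the sum of $\kappa$ over its terms. For $x\in\wh G/\Gamma$, let $|x|_\kappa$ be the least cost of a possibly empty sequence in $S$ whose sum lies in the class $x$, and $|x|_\kappa=\infty$ if there is none. Set
\[
B(R)=\{x:|x|_\kappa\le R\},\qquad V(R)=|B(R)| .
\]
The test function below is the one used to bound the bottom of the spectrum of a Laplacian by volume growth \cite{Bro}.

\begin{lem}\label{lem:char}
Assume that $\kappa\le R$. Let $z$ be a phase on $S$ such that $z[\bx]=1$ for every sequence in $S$ with cost at most $3R$ and sum in $\Gamma$. For every $w\in L^2$ there is $t\in G$, with $\scal\xi t=1$ for all $\xi\in\Gamma$, such that
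\[
\Big(\sum_{\xi\in S}|\wh w(\xi)|^2|z(\xi)-\scal\xi t|^2\Big)^{\frac12}
\le\frac6R\log\Big(1+\frac{V(R)}{V(R/2)}\Big)\Big(\sum_{\xi\in S}\kappa(\xi)^2|\wh w(\xi)|^2\Big)^{\frac12}.
\]
\end{lem}

\begin{proof}
Set $\beta=\frac2R\log(1+V(R)/V(R/2))$ and
\[
F(x)=\big(e^{\beta(R-|x|_\kappa)}-1\big)_+,\qquad x\in\wh G/\Gamma .
\]
Norms are taken in $\ell^2(\wh G/\Gamma)$. On $B(R/2)$ we have $F\ge V(R)/V(R/2)\geq1$, so $\nor F^2\ge V(R)$. Let $\xi\in S$. The difference $F(x+\xi)-F(x)$ vanishes unless one of the two points lies in $B(R)$. Its modulus is at most $\beta\kappa(\xi)(1+\max\{F(x),F(x+\xi)\})$. Therefore
\begin{equation}\label{eq:energy}
\nor{F(\cdot+\xi)-F}^2\le2\beta^2\kappa(\xi)^2\sum_{x\in B(R)}(1+F(x))^2\le8\beta^2\kappa(\xi)^2\nor F^2 .
\end{equation}

For each $x\in B(R)$ choose a sequence $\bx_x$ of least cost with sum in $x$. Set $\Psi(x)=F(x)z[\bx_x]$ on $B(R)$, and $\Psi=0$ elsewhere. If $x$ and $x+\xi$ both lie in $B(R)$, then the concatenation $(\bx_x,\xi,-\bx_{x+\xi})$ has cost at most $3R$ and sum in $\Gamma$. Hence $z[\bx_{x+\xi}]=z(\xi)z[\bx_x]$, and
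\[
|\Psi(x+\xi)-z(\xi)\Psi(x)|=|F(x+\xi)-F(x)| .
\]
This identity is trivial if one of the two points lies outside $B(R)$, so it holds for all $x$.

The dual of $\wh G/\Gamma$ is the annihilator $\Gamma^\perp\subset G$. By the Plancherel theorem and \eqref{eq:energy},
\[
\int_{\Gamma^\perp}|\scal\xi t-z(\xi)|^2\,\frac{|\wh\Psi(t)|^2}{\nor F^2}\,dt\le8\beta^2\kappa(\xi)^2 ,
\]
and $|\wh\Psi|^2/\nor F^2$ is a probability density on $\Gamma^\perp$. Multiply by $|\wh w(\xi)|^2$, sum over $\xi\in S$, and choose a point $t$ at which the sum is at most its mean.
\end{proof}

Under polynomial growth, the logarithm in Lemma \ref{lem:char} is bounded. This is an Abelian case of the persistence of doubling \cite{BT}. We give a direct proof based on Ruzsa's covering argument \cite{TV}.

\begin{lem}\label{lem:doubling}
If $\kappa\le K\le R$ and $V(R)\le(R/K)^A$, then $V(R)\le C(A)\,V(R/2)$.
\end{lem}

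\begin{proof}
Let $T=R/K$. If $T<64$, then $V(R)\le64^A$ and we are done. Otherwise, consider the radii $u=5^iK$ with $0\le i\le\frac12\log_5T$. The product of the ratios $V(5u)/V(u)$ is at most $V(R)\le T^A$. So one of these radii satisfies
\[
V(5u)\le NV(u),\qquad N=5^{2A},\qquad K\le u\le R/8 .
\]
Let $E\subset B(4u)$ be maximal such that the sets $e+B(u)$, $e\in E$, are disjoint. Then $|E|\le N$ and
\begin{equation}\label{eq:cover}
B(2u)+B(2u)\subset B(4u)\subset E+B(2u).
\end{equation}

Let $x\in B(R)$. Since $\kappa\le u$, we can cut a sequence of least cost for $x$ into at most $\lceil R/u\rceil$ pieces of cost at most $2u$. Applying \eqref{eq:cover} repeatedly gives
\[
x=\sum_{e\in E}n_ee+y,\qquad y\in B(2u),\quad 0\le n_e\le R/u .
\]
Divide each integer $n_e$ by $h=\lceil R/(16Nu)\rceil$. The quotients are at most $16N$, and the remainders $n'_e$ are at most $R/(16Nu)$. Hence $|\sum_en_e'e+y|_\kappa\le R/4+2u\le R/2$. It follows that $B(R)$ is covered by at most $(16N+1)^N$ translates of $B(R/2)$.
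\end{proof}

The third lemma writes the points of a lattice as short sums of given generators. Its bound involves only $j-1$ lengths for a lattice of rank $j$, which is what produces the sharp exponent.

\begin{lem}\label{lem:words}
Let $S\subset\Z^d$ be a symmetric set of vectors of norm at most $k$, and let $\Gamma$ be the group it generates, of rank $j\ge1$. Suppose that $\eta_1,\dots,\eta_j\in S$ are linearly independent and that $\prod_{l\ne i}|\eta_l|\le P$ for every $i$. Then every $v\in\Gamma$ is a sum of at most $(d+1)P(|v|+k)$ elements of $S$.
\end{lem}

\begin{proof}
Let $\Gamma'$ be the lattice generated by $\eta_1,\dots,\eta_j$, and let $D=|\eta_1\wedge\dots\wedge\eta_j|$ be its covolume. The covolume of a nonzero subgroup of $\Z^d$ is the square root of a positive integer. Hence $[\Gamma:\Gamma']\le D$, and $1\le D\le kP$ by Hadamard's inequality.

Since $S$ generates the finite group $\Gamma/\Gamma'$, there is a sum $u$ of at most $D$ elements of $S$ such that $v-u=\sum_ix_i\eta_i$ with $x_i\in\Z$. Taking the exterior product with the vectors $\eta_l$, $l\ne i$, gives
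\[
|x_i|\le P|v-u|/D\le P(|v|+k).
\]
So $v$ is a sum of at most $D+jP(|v|+k)$ elements of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
Let $\bx$ be an obstruction of order $m$ with weight $M=\sum_i\omega(\xi_i)$, and let $z$ be a corresponding phase. Replacing $z$ by a power, we may assume that $|z[\bx]-1|\ge1$. Let $\nu(\xi)$ be the number of terms of $\bx$ that lie in $\{\xi,-\xi\}$, so that $\sum_\xi\nu(\xi)\omega(\xi)\le2M$. Define
\[
\wh w(\xi)=\Big(\frac{\nu(\xi)}{2M\omega(\xi)}\Big)^{1/2},\qquad \wh{w'}=z\wh w .
\]
These kernels belong to $\BB$ and are $m$-equivalent. For every $t\in G$ we have $\prod_i\scal{\xi_i}t=1$. By the Cauchy--Schwarz inequality, with sums over the support of $\nu$,
\[
1\le\sum_\xi\nu(\xi)|z(\xi)-\scal\xi t|\le\Big(\sum_\xi\frac{\nu(\xi)^2}{\wh w(\xi)^2}\Big)^{1/2}\nor{w'-T_{-t}w}_2\le2M\nor{w'-T_{-t}w}_2 .
\]
This proves the lower bound.

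Conversely, let $w,w'\in\BB$ be $m$-equivalent, with $\wh{w'}=z\wh w$. Set $R=\W/4$, and let $S$ be the part of the support of $\wh w$ where $\omega\le R$. The frequencies outside $S$ contribute at most $2/R$ to $\nor{w'-T_tw}_2$, for any $t$. No sequence of weight at most $3R$ is an obstruction, so Lemma \ref{lem:char} applies with $\Gamma=\{0\}$ and $\kappa=\omega$. Since $\omega\ge1$, formula \eqref{eq:diss} gives $V(R)\le(2R+1)^{r(\W)}$. The upper bound follows, because $\W\geq m+1\geq3$.
\end{proof}

\begin{prop}\label{prop:delta}
For the Sobolev ball of order $s$ on $\T^d$, we have $\Delta(m)\asymp m^{-\gamma}$.
\end{prop}

\begin{proof}
Since $\Delta\le2$, the upper bound only needs to be proved for large $m$.

\emph{The case $s\le1$.} The sequence made of $m$ copies of $e_1$ and one copy of $-me_1$ is an obstruction of order $m$, with $z(\pm e_1)=1$ and $z(\pm me_1)=-1$. Its weight is at most $2m$, so $\Delta(m)\ge1/(4m)$.

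For the upper bound, let $w,w'\in\BB$ be $m$-equivalent. The frequencies with $|\xi|>m^{1/s}$ contribute at most $2/m$. Apply Lemma \ref{lem:char} to the rest of the support of $\wh w$, with $\Gamma=\{0\}$, $\kappa=1$ and $R=m/3$. We have $V(R)\le(2Rm^{1/s}+1)^d\le R^A$ with $A=A(s,d)$. Lemma \ref{lem:doubling} then gives $\rho(w,w')\le C/m$.

\emph{The case $s>1$: scales.} Let $\alpha=1-1/s$. For $M>1$ and $1\le j\le d$, set
\[
k_j=M^{\alpha^{d-j}/s},\qquad Q_j=k_jk_{j+1}\cdots k_d=M^{1-\alpha^{d-j+1}},\qquad Q_{d+1}=1 .
\]
Then $1<k_1<\dots<k_d=M^{1/s}$, and
\begin{equation}\label{eq:scales}
L:=Q_1=M^{1/\gamma},\qquad Q_jk_j^{s-1}=Q_{j+1}k_j^s=M .
\end{equation}

\emph{Lower bound.} Take $M=m^\gamma$, so that $L=m$, and let $h_j=\lceil k_j\rceil$. Consider the frequencies
\begin{equation}\label{eq:chain}
\eta_0=e_1,\qquad \eta_j=e_{j+1}-h_je_j\quad(1\le j<d),\qquad \eta_d=-h_de_d .
\end{equation}
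An integer vector $(x_0,\dots,x_d)$ satisfies $\sum_jx_j\eta_j=0$ if and only if $x_{j-1}=h_jx_j$ for all $j\geq1$. The solutions are the integer multiples of the vector with entries $\nu_j=h_{j+1}\cdots h_d$, where $\nu_d=1$. Since $\sum_j\nu_j>m$, a zero-sum sequence of length at most $m$ in $\{\pm\eta_j\}$ contains each $\eta_j$ as often as $-\eta_j$. So the phase equal to $-1$ at $\pm\eta_d$, and to $1$ elsewhere, is $m$-consistent.

The sequence with $\nu_j$ copies of each $\eta_j$ is therefore an obstruction of order $m$. By \eqref{eq:scales}, its weight is at most $C(L+\sum_{j\geq1}Q_{j+1}k_j^s)\le CM$. Theorem \ref{thm:general}(a) gives $\Delta(m)\ge cm^{-\gamma}$.

\emph{Upper bound.} Choose $M$ so that $m=10(d+1)^2L$. We may assume that $M\ge3$. Let $w,w'\in\BB$ be $m$-equivalent, with $\wh{w'}=z\wh w$. We show that $\rho(w,w')\le C/M$. Let $S_j$ be the part of the support of $\wh w$ where $|\xi|\le k_j$. The frequencies outside $S_d$ contribute at most $2/M$.

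\emph{Step 1: choice of a scale.} Let $j$ be the least index such that $S_j$ spans a space of dimension at most $j$. It exists, because $j=d$ has this property. Set
\[
k=k_j,\qquad Q=Q_j,\qquad P=k_1\cdots k_{j-1},
\]
so that $k\le Q$ and $PQ=L$. Let $\Gamma$ be the group generated by $S_j$. We claim that
\begin{equation}\label{eq:short}
\text{every $v\in\Gamma$ is a sum of at most $(d+1)P(|v|+k)$ elements of $S_j$.}
\end{equation}
If $j=1$, then $P=1$, and either $\Gamma=\{0\}$ or Lemma \ref{lem:words} applies with rank one. If $j>1$, then $S_i$ spans at least $i+1$ dimensions for every $i<j$. So $\Gamma$ has rank $j$, and we can choose linearly independent vectors $\eta_1,\eta_2\in S_1$, $\eta_3\in S_2$, \dots, $\eta_j\in S_{j-1}$. Their norms are at most $k_1,k_1,k_2,\dots,k_{j-1}$. The product of any $j-1$ of these numbers is at most $P$, and Lemma \ref{lem:words} gives \eqref{eq:short}.

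\emph{Step 2: the low frequencies are aligned exactly.} Let $(\xi_1,\dots,\xi_\ell)$ be a zero-sum sequence in $S_j$, of any length. By Theorem \ref{thm:steinitz}, we may order it so that its partial sums $v_i$ have norm at most $dk$. By \eqref{eq:short}, $v_i$ is the sum of a sequence $\mathbf u_i$ in $S_j$ of length at most $(d+1)^2L$. We take $\mathbf u_0$ and $\mathbf u_\ell$ empty.

Each $(\mathbf u_{i-1},\xi_i,-\mathbf u_i)$ is a zero-sum sequence of length at most $m$, so $z(\xi_i)=z[\mathbf u_i]/z[\mathbf u_{i-1}]$. The product over $i$ telescopes to $1$. Hence $z$ agrees with a character on $S_j$. After translating $w'$, we may assume that $z=1$ on $S_j$. If $j=d$, the proof is complete.

\emph{Step 3: the high frequencies are aligned approximately.} Let $j<d$, $S=S_d\setminus S_j$ and $\kappa(\xi)=|\xi|$. Consider a sequence $\bx$ in $S$ with cost at most $3Q$ and sum $v\in\Gamma$. Its length is at most $3Q\le3L$, and $|v|\le3Q$. By \eqref{eq:short}, we can complete it to a zero-sum sequence by adding at most $4(d+1)L$ elements of $S_j$. The total length is at most $m$, and $z=1$ on $S_j$. Hence $z[\bx]=1$.

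Thus Lemma \ref{lem:char} applies with the subgroup $\Gamma$ and with $R=Q$. Moreover,
\[
\kappa\le k_d,\qquad Q/k_d\ge k_{d-1}=M^{\alpha/s},\qquad V(Q)\le(2Q+1)^d\le M^{2d},
\]
so $V(Q)\le CV(Q/2)$ by Lemma \ref{lem:doubling}. We obtain $t\in\T^d$ such that $\scal\xi t=1=z(\xi)$ on $S_j$ and
\[
\sum_{\xi\in S}|\wh w(\xi)|^2|z(\xi)-\scal\xi t|^2\le\frac C{Q^2}\sum_{|\xi|>k}|\xi|^2|\wh w(\xi)|^2\le\frac C{Q^2k^{2s-2}}=\frac C{M^2},
\]
by \eqref{eq:scales}. Therefore $\rho(w,w')\le C/M\le Cm^{-\gamma}$.
\end{proof}

\subsection{Probabilistic tools}
Let $P_w$ be the law of one output. The next bound is a moment comparison of the kind used in \cite{BNR}.

\begin{lem}\label{lem:tv}
Let $w,w'$ be $m$-equivalent, with $L^2$ norm at most $\lambda\le1$. If $m\ge m_0(D_X)$, then
\[
\TV(P_w,P_{w'})\le(\sigma m/\lambda)^{-m/8}.
\]
\end{lem}

\begin{proof}
The random functions $U=X*w$ and $U'=X*w'$ have $L^2$ norm at most $\lambda D_X$. By stationarity, $\E\wh X[\bx]=0$ unless $\bx$ is zero-sum. Hence $\E U^{\otimes j}=\E U'^{\otimes j}$ for $j\le m$.

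Let $f,f'$ be the densities of $P_w,P_{w'}$ with respect to the law $P_0$ of the noise. By the Cameron--Martin formula, with $U$ and $U'$ taken independent,
\[
\int ff'\,dP_0=\E\exp\big(\scal U{U'}/\sigma^2\big)=\sum_{j\ge0}\frac{\scal{\E U^{\otimes j}}{\E U'^{\otimes j}}}{j!\,\sigma^{2j}} .
\]
The same formula holds for $f^2$ and $f'^2$. With $y=(\lambda D_X/\sigma)^2\le D_X^2$, we get
\[
\TV(P_w,P_{w'})^2\le\frac14\int(f-f')^2dP_0\le\sum_{j>m}\frac{y^j}{j!}\le e^{D_X^2}\Big(\frac{ey}{m}\Big)^{m+1}.
\]
Let $x=\sigma m/\lambda\geq m$. Then $ey/m\le eD_X^2/x$, so the right-hand side is at most $x^{-m/4}$ for $m\ge m_0(D_X)$.
\end{proof}

\begin{lem}\label{lem:moments}
Assume iii) and \eqref{eq:n}, with $m,M\ge2$, and write $q=q(M)$. For every $w\in\BB$, the following hold with probability at least $1-1/M$.
\begin{enumerate}[(a)]
\item $\big|a(\xi)-|\wh w(\xi)|\big|\le a_0/2$ for all $\xi\in\Omega_M$.
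\item The kernel $u$ defined by $\wh u=\wh w\mathbf 1_{S_n}$ satisfies $\nor{w-u}_2\le3/M$.
\item The phase $\phi_*=\sgn\wh w$ satisfies $|\phi_*[\bx]-\sgn\mu_n(\bx)|\le(2mMq)^{-18m}$ for all zero-sum sequences in $S_n$ of length at most $m$.
\end{enumerate}
\end{lem}

\begin{proof}
In a minimal zero-sum sequence of length $\ell\ne2$, no two terms add up to zero. By Wick's formula, every nonempty product of the corresponding noise coefficients has mean zero. For $\ell=2$, the noise adds $\sigma^2$ to the mean of $\wh Y_i[\bx]$. Hence $\E\mu_n(\bx)=\wh w[\bx]$ for minimal sequences.

By H\"older's inequality, $\E|\wh Y_i[\bx]|^2\le(D_X+\sigma\sqrt{2\ell})^{2\ell}$. By iii), the variance of $\mu_n(\bx)$ is at most $(C\sigma\sqrt mM^b)^{2m}/n$. There are at most $mq^m$ sequences to consider. Let $\delta=(2mMq)^{-20m}$. By Chebyshev's inequality and \eqref{eq:n}, with probability at least $1-1/M$ the error is at most $\delta/(2m)$ for all minimal sequences. Since $|\wh w|\le1$, taking products gives
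\[
|\mu_n(\bx)-\wh w[\bx]|\le\delta
\]
for all zero-sum sequences in $\Omega_M$ of length at most $m$.

Part (a) follows because $\sqrt\delta\le a_0/2$. It gives $|\wh w|\le2a_0$ on $\Omega_M\setminus S_n$, so $\nor{w-u}_2\le1/M+2a_0\sqrt q=3/M$. It also gives $|\wh w|\ge a_0/2$ on $S_n$, so the error in (c) is at most $2\delta(2/a_0)^m\le(2mMq)^{-18m}$.
\end{proof}

\subsection{Error decomposition}
For the lower bounds we use Le Cam's inequality. If the whole sample has law $\mathbb P$ under $w$ and $\mathbb P'$ under $w'$, then the triangle inequality for $\rho$ gives, for every estimator,
\begin{equation}\label{eq:lecam}
\max\big\{\E\,\rho(\tilde w,w),\ \E'\rho(\tilde w,w')\big\}\ge\tfrac12\,\rho(w,w')\big(1-\TV(\mathbb P,\mathbb P')\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}(b) and (c)]
Let $w,w'\in\BB$ be $m$-equivalent. By Lemma \ref{lem:tv} and the assumption in (b), the laws of the sample under $\lambda w$ and $\lambda w'$ are at total variation distance at most $n(\sigma m/\lambda)^{-m/8}\le1/2$. Part (b) follows from \eqref{eq:lecam}.

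For (c), we work on the event of Lemma \ref{lem:moments}. Since $m>r(M)$, the bound in part (c) of that lemma is at most $\theta/(4m)$. So $\phi_*$ satisfies \eqref{eq:fit}, and the estimator finds some phase $\phi$. Moreover, $\nor{a\mathbf 1_{S_n}}_{\ell^2}\le1+1/M\le2$.

The phase $z=\phi/\phi_*$ satisfies $|z[\bx]-1|\le2\theta$ for all zero-sum sequences in $S_n$ of length at most $m$. Lemma \ref{lem:round}, with $\varepsilon=1/M$, gives an $m$-consistent phase $z'$ with $|z-z'|\le4/M$. Define $u'$ by $\wh{u'}=z'\wh u$. Then $u,u'\in\BB$ are $m$-equivalent, and $\nor{w_n-u'}_2\le1/M+4/M$. Hence
\[
\rho(w_n,w)\le\nor{w_n-u'}_2+\rho(u',u)+\nor{u-w}_2\le\Delta(m)+8/M .
\]
Outside the event, $\rho(w_n,w)\le3$, which adds at most $3/M$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Estimate \eqref{eq:delta} is Proposition \ref{prop:delta}. Let $\Lambda=\log(\sigma\log n)\ge1$ and $x=\log n/\Lambda$. Then $\log(\sigma x)=\Lambda-\log\Lambda$, so
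\begin{equation}\label{eq:mn}
\tfrac12\log n\le x\log(\sigma x)\le\log n .
\end{equation}
For the lower bound, take $\lambda=1$ and $m=\lceil Cm_n\rceil$ in Theorem \ref{thm:general}(b). Its assumptions hold for large $C$, by \eqref{eq:mn}.

For the upper bound, we may assume that $m_n$ exceeds a large constant, since otherwise the zero estimator suffices. Take $m=\lfloor cm_n\rfloor$ and $M=m^\gamma$. Then $q(M)\le m^C$. The subset sums of a dissociated set are distinct, so $r=r(M)$ satisfies $2^r\le(2rM^{1/s}+1)^d$. Thus $r\le C\log m<m$. By \eqref{eq:mn}, condition \eqref{eq:n} holds if $c$ is small enough. Theorem \ref{thm:general}(c) now bounds the risk by $Cm_n^{-\gamma}$.

It remains to count operations. There are at most $mq(M)^m\le n$ sequences, so all the $\mu_n(\bx)$ are computed in polynomial time. To find $\phi$, choose a maximal dissociated subset $S_0$ of $S_n$. Let the values of $\phi$ on $S_0$ run over a grid of mesh $\theta/(4m^2)$ on the unit circle, and extend $\phi$ to $-S_0$ by conjugation. For one element $\xi$ of each remaining pair $\pm\xi$, formula \eqref{eq:diss} gives a zero-sum sequence $\bx$ of length at most $r+1$, made of $\xi$ and of elements of $\pm S_0$. Define $\phi(\xi)$ by the equation $\phi[\bx]=\sgn\mu_n(\bx)$, and $\phi(-\xi)$ by conjugation.

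On the event of Lemma \ref{lem:moments}, one of these candidates is uniformly within $\theta/(2m)$ of $\phi_*$, and so satisfies \eqref{eq:fit}. Since $m\le\log n$, the number of candidates is at most $(Cm^2/\theta)^r\le\exp(C\log^3m)\le Cn$. Each of them is tested in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
An obstruction of order $m$ contains a minimal zero-sum subsequence of length larger than $m$.

Consider Example \ref{ex:an}. The partial sums of a minimal zero-sum sequence are distinct in any order. By Theorem \ref{thm:steinitz}, its length is at most $(2dk+1)^d$ if its terms have norm at most $k$. Together with the obstruction \eqref{eq:chain} for $h_j=\lceil m^{1/d}\rceil$, this gives $\log\W(m)\asymp m^{1/d}$. For $M=\W(m)$, we have $q(M)\le Cm$ and $r(M)\le C\log m$. Apply Theorem \ref{thm:general} with this $M$ and with $\lambda=\exp(-m^{1/d})$. Take for $m$ a small multiple of $(\log n)^{d/(d+1)}$ in (c), and a large multiple in (b).

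Consider Example \ref{ex:cantor}. By linear algebra over $\Z/2\Z$, a minimal zero-sum sequence supported on the first $j$ coordinates has length at most $j+1$. The sequence $(e_1,\dots,e_m,e_1+\dots+e_m)$ is an obstruction of order $m$, with a phase equal to $-1$ only at the last term. Hence $\W(m)\asymp2^{sm}$. For $M=2^{s(m-1)}$, we have $q(M)=2^{m-1}$ and $r(M)=m-1$. Apply Theorem \ref{thm:general} with this $M$, with $\lambda=2^{-m}$, and with $m$ a small or a large multiple of $\sqrt{\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
Let $m=\lceil Cm_n\rceil$, as in the lower bound of Theorem \ref{thm:main}. By translating and scaling, we find $m$-equivalent $w,w'\in\BB$ with
\[
\nor{w-w'}_2=\rho(w,w')=\tfrac12\min\{\Delta(m),p^{-1/2}\}.
\]
The laws of the unlabelled data are at total variation distance at most $1/2$. By Pinsker's inequality, those of the labelled data are at distance at most $\sqrt p\,\nor{w-w'}_2/(2\sigma)\le1/4$. The lower bound follows from \eqref{eq:lecam}.

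Now let $m$ be as in the upper bound, and set $M=p$. The condition $n\ge p^{Cm}$ implies \eqref{eq:n}, so Lemma \ref{lem:moments} applies. Let $S_0\subset S_n$ be maximal among the sets with no nontrivial relation that has coefficients in $\{0,\pm1\}$ and at most $m$ nonzero terms. The sums of the subsets of $S_0$ of size $m/2$ are distinct. Hence $\binom{|S_0|}{m/2}\le(mp^{1/s}+1)^d$, and
\[
|S_0|\le Cm\,p^{2d/(sm)} .
\]

By maximality, each $\xi\in S_n\setminus S_0$ forms a zero-sum sequence $\bx$ of length at most $m$ with elements of $\pm S_0$. Let the values of $\phi$ on $S_0$ run over the roots of unity of order $mp$. Define $\phi(\xi)$ by solving $\phi[\bx]=\sgn\mu_n(\bx)$, where a term $-\eta$ with $\eta\in S_0$ is given the value $\overline{\phi(\eta)}$. Let $\mathcal N$ be the set of the real parts of the functions with Fourier coefficients $a\phi\mathbf 1_{S_n}$. This set depends only on the unlabelled data, and $\log|\mathcal N|\le|S_0|\log(mp)$. On the event of Lemma \ref{lem:moments}, one choice of $\phi$ is uniformly within $C/p$ of $\phi_*$. So some $v_0\in\mathcal N$ satisfies $\nor{v_0-w}_2\le C/p$.

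Undoing the known shifts in the labelled outputs and averaging gives $\bar Y=w+\sigma p^{-1/2}\epsilon$, with a white noise $\epsilon$ independent of $\mathcal N$. Let $\tilde v$ minimize $\nor v_2^2-2\scal{\bar Y}v$ over $\mathcal N$. Then
\[
\nor{\tilde v-w}_2^2-\nor{v_0-w}_2^2\le\frac{2\sigma Z}{\sqrt p}\big(\nor{\tilde v-w}_2+\nor{v_0-w}_2\big),\qquad Z=\max_{v\in\mathcal N\setminus\{v_0\}}\frac{|\scal\epsilon{v-v_0}|}{\nor{v-v_0}_2}.
\]
Hence $\nor{\tilde v-w}_2\le C/p+2\sigma Z/\sqrt p$. Given the unlabelled data, the mean of $Z$ is at most $\sqrt{2\log(2|\mathcal N|)}$. Finally, project $\tilde v$ onto the unit ball of $L^2$. This does not increase the error, and it bounds the contribution of the exceptional event by $2/p$. The upper bound follows, and its special case is the choice $m=2\lfloor\log p\rfloor$.
\end{proof}

\subsection{Technical results}
The following lemma rounds an almost consistent phase to a consistent one. The loss depends on the size of the dissociated subsets of $S$, which can be much smaller than $|S|$.

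\begin{lem}\label{lem:round}
Let $S$ be finite and symmetric, with no dissociated subset of size larger than $r$. Let $m\ge\max\{2,r+1\}$ and $0<\varepsilon<1$. Suppose that a phase $z$ on $S$ satisfies
\[
|z[\bx]-1|\le\delta:=\varepsilon m^{-4r-4}
\]
for all zero-sum sequences in $S$ of length at most $m$. Then there is an $m$-consistent phase $z'$ on $S$ with $|z-z'|\le4\varepsilon$.
\end{lem}

\begin{proof}
Decreasing $r$ if necessary, let $\{\eta_1,\dots,\eta_r\}$ be a maximal dissociated subset of $S$, and let $c(\xi)$ be as in \eqref{eq:diss}. Write $\mathrm e(y)=e^{2\pi iy}$, and choose $x\in\R^r$ with $z(\eta_j)=\mathrm e(x_j)$. Since $r+1\le m$,
\[
|z(\xi)-\mathrm e(c(\xi)\cdot x)|\le\delta,\qquad\xi\in S .
\]
Let $\mathcal U$ be the set of the vectors $u=\sum_ic(\xi_i)$, where $\bx$ runs over the zero-sum sequences in $S$ of length at most $m$. These vectors have integer entries in $[-m,m]$ and satisfy $|\mathrm e(u\cdot x)-1|\le(m+1)\delta$. So $u\cdot x$ is within $m\delta$ of an integer $N(u)$.

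Choose a maximal linearly independent family $u_1,\dots,u_l$ in $\mathcal U$, and $l$ coordinates on which it forms an invertible matrix. The determinant $D$ and the cofactors of this matrix are integers of modulus at most $H=m^{2r}$. By changing only these coordinates of $x$, we obtain $x'$ with
\[
u_i\cdot x'=N(u_i)\quad(1\le i\le l),\qquad\max_j|x'_j-x_j|\le rHm\delta .
\]
By Cramer's rule, $Du$ is an integer combination of $u_1,\dots,u_l$ for every $u\in\mathcal U$. Hence $u\cdot x'\in D^{-1}\Z$. On the other hand,
\[
|u\cdot x'-N(u)|\le m\delta+r^2m^2H\delta\le m^4H\delta<1/H .
\]
Therefore $u\cdot x'=N(u)$ for all $u\in\mathcal U$.

Set $z'(\xi)=\mathrm e(c(\xi)\cdot x')$. Then $z'[\bx]=1$ for all zero-sum sequences in $S$ of length at most $m$. The sequences $(\xi,-\xi)$ show that $z'$ is a phase. Finally, $|z-z'|\le\delta+2\pi r^2Hm\delta\le7m^3H\delta\le4\varepsilon$.
\end{proof}

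We also used the Steinitz lemma, in the following form.

\begin{thm}[\cite{GS}]\label{thm:steinitz}
Let $v_1,\dots,v_\ell\in\R^d$ have norm at most $k$ and sum zero. Then they can be reordered so that every partial sum has norm at most $dk$.
\end{thm}

\end{document}
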